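\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\title{The capacity of asymmetric compressive learning:\\ exact sketch sizes for quantized and periodic features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive learning fits a model to a short vector of averaged random features, the sketch. In its asymmetric form, the sketch is computed with a cheap periodic map, such as a one-bit quantizer, and is decoded as if it were made of Fourier features. Existing guarantees only give sufficient sketch sizes, whereas experiments show abrupt transitions whose location depends on the map.

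We locate these transitions exactly for $K$ concentrated clusters of equal weight, in generic position in a $d$-dimensional ball of radius $R$, for every large $K$ and as $R\to\infty$. If $\sigma^2$ is the relative power of the unwanted harmonics of the map, the critical sketch size is $Kd\log R/\log(1+\sigma^{-2})$. Above it, sketch matching recovers all the centroids and its excess risk vanishes. Below it, the excess risk diverges. Greedy decoding has a different threshold, $(1+\sigma^2)Kd\log R$, so that one-bit quantization costs this decoder a factor of exactly $\pi^2/8$.
\end{abstract}

\begin{IEEEkeywords}
Compressive learning, quantization, phase transition, mismatched decoding, k-means, Gaussian mixtures.
\end{IEEEkeywords}

\section{Introduction}

When a dataset $\cl X\subset\bb R^d$ is too large to be stored or read repeatedly, one may summarize it first and learn from the summary. In \emph{compressive learning} (CL)~\cite{GBKT1,CKM}, this summary is the average $z\in\bb C^m$ of $m$ random Fourier features of the samples. Learning means searching for a model whose own sketch is close to $z$.

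Complex exponentials are expensive to evaluate in a sensor and to transmit. Schellekens and Jacques~\cite{QCKM,ACL} therefore proposed \emph{asymmetric} compressive learning (ACL). The sensor replaces $e^{\im t}$ by another periodic function $f(t)$, for instance a square wave, and the decoder ignores this change. They bounded the resulting increase of the excess risk, and observed that the scheme works as soon as the sketch is enlarged by a modest factor that depends on $f$.

This raises the basic design question of ACL: \emph{how many sketch entries does a given map $f$ require?} Sufficient conditions cannot answer it, and cannot show that one map is better than another. We give an exact answer in a high-resolution regime. Let $F_n$ be the Fourier coefficients of $f$, and $\sigma^2:=\sum_{n\ne1}|F_n/F_1|^2$ its harmonic distortion. To locate $K$ centroids in a ball of radius $R$, ACL needs
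\begin{equation}\label{eq:intro}
m^\star=\frac{Kd\log R}{\log(1+\sigma^{-2})}
\end{equation}
entries. The numerator is the entropy of the model set. The denominator is the Shannon capacity of a complex Gaussian channel with signal-to-noise ratio $\sigma^{-2}$.

Formula~\eqref{eq:intro} is what one would guess if the features of distinct points were independent and the distortion were independent noise. Neither is true. The distortion is a function of the data, and each additive relation between points, such as $x_1+x_2=x_3+x_4$, ties their features together in every entry of the sketch. The decoder searches over arithmetic progressions, translated or dilated copies of the true centroids, and all combinations of these. The main work is to control such candidates without losing a constant factor.

\textbf{Contributions:}
Sec.~\ref{sec:background} formalizes the problem. Sec.~\ref{sec:results} states the thresholds of ACL and of its greedy variant, and applies them to quantized sketches, modulo sketches and Gaussian mixtures. Sec.~\ref{sec:generic} proves a generic bound on how atypical the features of a candidate can be, in terms of its additive rank. Sec.~\ref{sec:recovery} proves recovery when $m>m^\star$. Its key tool says that \emph{any} normalized sum of $K$ characters is nearly Gaussian once a small fraction of the directions are conditioned upon. Sec.~\ref{sec:failure} constructs spurious solutions when $m<m^\star$, and completes the proofs. We conclude in Sec.~\ref{sec:conclusion}.

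\section{Background and problem statement}\label{sec:background}

\textbf{Notations and definitions:}
Logarithms are natural. The circle $\bb T=\bb R/2\pi\bb Z$ and its powers carry the uniform probability measure. The map $f:\bb T\to\bb C$ is bounded and measurable, with Fourier series $\sum_nF_ne^{\im nt}$. As in~\cite{ACL}, it is centered and rescaled so that $F_0=0$ and $F_1=1$. We need no smoothness. We write $f_N$ for the truncation of the series to $|n|\le N$, and set
\[
\sigma^2:=\sum_{n\ne1}|F_n|^2,\qquad v:=1+\sigma^2=\|f\|_2^2,\qquad \rho_f:=\log(1+\sigma^{-2}).
\]
The bounded-Lipschitz and the 2-Wasserstein distances between probability measures are $d_{\rm BL}$ and $W_2$.

\subsection{Asymmetric compressive k-means}

The columns $\omega_j\sim\cl N(0,\Id)$ of $\Omega\in\bb R^{d\times m}$ and the dithers $\xi_j$, uniform on $\bb T$, are independent. Lengths are thus measured in units of the kernel width. The dataset $\cl X$ is drawn i.i.d.\ from $\cl P_0$, independently of $(\Omega,\xi)$. The sketch and the reference features are
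\[
z:=\frac1{|\cl X|}\sum_{x\in\cl X}\frac{1}{\sqrt m}f(\Omega^\top x+\xi),\qquad
\Phi(x):=\frac1{\sqrt m}\exp\big(\im(\Omega^\top x+\xi)\big).
\]
A \emph{candidate} is a tuple $\theta=(c'_1,\dots,c'_K)\in\Theta:=\bb B_R^K$, where $\bb B_R\subset\bb R^d$ is the Euclidean ball of radius $R$. Its points are called \emph{atoms}. They need not be separated or even distinct. Its distribution is $\cl P_\theta:=\frac1K\sum_a\delta_{c'_a}$, its risk is $\cl R(\theta;\cl P_0):=\E_{x\sim\cl P_0}\min_a\|x-c'_a\|^2$, and its excess risk is $\cl R(\theta;\cl P_0)-\min_\Theta\cl R(\cdot\,;\cl P_0)$. The ACL estimator of~\cite{ACL} is
\begin{equation}\label{eq:acl}
\widehat\theta\in\arg\min_{\theta\in\Theta}\cl C(\theta;z),\qquad
\cl C(\theta;z):=\Big\|z-\frac1K\sum_{a=1}^K\Phi(c'_a)\Big\|_2 .
\end{equation}
Practical decoders are built on greedy atom selection~\cite{CKM}. We also study its plainest form, matching pursuit:
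\begin{equation}\label{eq:greedy}
c'_a\in\arg\max_{c\in\bb B_R}\ \Re\Big\langle z-\frac1K\sum_{b<a}\Phi(c'_b),\ \Phi(c)\Big\rangle,\qquad a=1,\dots,K .
\end{equation}

\subsection{The high-resolution regime}

\begin{assumption}\label{as}
The map $f$ and the integer $K$ are fixed. We consider a sequence of problems with $R\to\infty$, arbitrary dimensions $d\ge1$, and true centroids $\theta^\circ=(c_1,\dots,c_K)\in\Theta$, such that:
\begin{enumerate}
\item[(a)] the \emph{rate} $Kd\log R/m$ tends to some $\rho\in(0,\infty)$;
\item[(b)] $W_2(\cl P_0,\cl P_{\theta^\circ})\to0$ and $|\cl X|\to\infty$;
\item[(c)] $\|\sum_ku_kc_k\|\to\infty$ for each fixed $u\in\bb Z^K\setminus\{0\}$ with $\sum_ku_k=0$.
\end{enumerate}
\end{assumption}

The limits in (b) and (c) may be arbitrarily slow. Condition (b) says that the clusters are narrow compared with the kernel. Condition (c) says that the centroids are generic: for independent uniform points of $\bb B_R$, the probability that $\|\sum_ku_kc_k\|\le\Delta$ is at most $(\Delta/R)^d$. No such condition is placed on the candidates.

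\textbf{Previous work:}
The bound of~\cite{ACL} adds to the excess risk of symmetric CL a term of order $(d\log R/m)^{1/4}$, multiplied by a restricted isometry constant. This term does not vanish at a fixed rate. For undistorted Fourier sketches, sizes of order $K^2d$ suffice up to logarithms~\cite{GBKT2,BG}. For a fixed mixture, so do sizes linear in $K$ and polynomial in $d$~\cite{PKP}. None of these results locates a transition. Transitions were measured in~\cite{QCKM,ACL}, and~\cite{blame} asked when a failure should be attributed to the cost and when to the decoder.

The two thresholds below have known counterparts for Gaussian dictionaries with independent noise, in superposition coding and sparse regression~\cite{JB,FJC,RXZ,FRG}. Lapidoth~\cite{Lap} and Zhang~\cite{Zha} showed that nearest-neighbor decoding of Gaussian codebooks treats non-Gaussian noise and nonlinear distortion as Gaussian noise; see also~\cite{PV}. Those proofs use the independence of Gaussian dictionary entries, which a sketch lacks.

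\section{Exact thresholds for ACL}\label{sec:results}

A decoder \emph{recovers the centroids} if, up to a permutation, $\max_k\|c'_k-c_k\|\to0$ in probability. All statements hold for any choice of minimizer or maximizer.

\begin{theorem}[Capacity of ACL]\label{thm:main}
Let $\sigma>0$, $\rho\neq\rho_f$, $\beta_f:=\big(\sigma^2/(2+\sigma^2)\big)^2$ and $0<\epsilon<1-\beta_f$. There is $K_0=K_0(f,\rho,\epsilon)$ such that, for every $K\ge K_0$ and under Assumption~\ref{as}:
\begin{enumerate}
\item[(i)] If $\rho<\rho_f$, then \eqref{eq:acl} recovers the centroids, and its excess risk tends to $0$ in probability.
\item[(ii)] If $\rho>\rho_f$, then for each fixed $\Delta$, with probability tending to one, at most $(\beta_f+\epsilon)K$ true centroids lie within distance $\Delta$ of an atom of $\widehat\theta$. The excess risk tends to infinity in probability.
\end{enumerate}
\end{theorem}

\begin{theorem}[Greedy threshold]\label{thm:greedy}
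Let $\sigma\ge0$, and let Assumption~\ref{as} hold. If $\rho<1/v$, then \eqref{eq:greedy} recovers the centroids, for every $K$. If $\rho>1/v$ and $K\ge K_0(f,\rho)$, then the distance from its first atom to the nearest true centroid tends to infinity in probability.
\end{theorem}

Clusters of nonvanishing width are covered when they are Gaussian and the dimension is large.

\begin{corollary}[Gaussian mixtures]\label{cor:gmm}
Fix $\tau>0$ and redefine $\cl P_\theta:=\frac1K\sum_a\cl N(c'_a,\frac{\tau^2}d\Id)$ and $\cl C(\theta;z):=\|z-\E_{x\sim\cl P_\theta}\Phi(x)\|_2$. Replace Assumption~\ref{as}(b) by $\cl P_0=\cl P_{\theta^\circ}$, $|\cl X|\to\infty$ and $d\to\infty$. Then the statements of Theorem~\ref{thm:main} about centroids hold with $\sigma^2$ replaced by $\sum_{n\ne1}|F_n|^2e^{-(n^2-1)\tau^2}$, and with $K_0$ also depending on $\tau$.
\end{corollary}

\begin{table}[h]
\centering
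\begin{tabular}{lcccc}
\toprule
Map & $\rho_f$ & ACL size & Greedy size & $\beta_f$\\
\midrule
Complex exponential & & & $1$ & \\
One-bit quantizer & $\log\frac{\pi^2}{\pi^2-8}$ & $0.601$ & $\pi^2/8\approx1.234$ & $0.011$\\[2pt]
Modulo & $\log\frac{\pi^2}{\pi^2-6}$ & $1.068$ & $\pi^2/6\approx1.645$ & $0.059$\\
\bottomrule
\end{tabular}
\caption{Critical sketch sizes, in units of $Kd\log R$ (see the appendix).}\label{tab}
\end{table}

Table~\ref{tab} has three consequences. First, modulo sketches do need more entries than quantized ones, as the upper bounds of~\cite{ACL} suggested. The factor is about $1.78$ for~\eqref{eq:acl}, and $4/3$ for~\eqref{eq:greedy}. Second, quantization costs the greedy decoder a factor $\pi^2/8$. The factors measured in~\cite{QCKM} were $1.13$ for $K=2$ and $1.23$ for varying $K$. This agreement is only suggestive, since those experiments use a local search and moderate sizes. Third, $1/v<\rho_f$, which separates the two kinds of failure discussed in~\cite{blame}. For $1/v<\rho<\rho_f$ the cost has the right minimizers and~\eqref{eq:greedy} misses them. For $\rho>\rho_f$ the cost itself is at fault.

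\emph{Remark:} If the distortion were independent circular Gaussian noise of the same power, no decoder could improve on $\rho_f$. Indeed, for uniform centroids, the sketch would then carry at most $m(\rho_f+o(1))$ nats about $\theta^\circ$, given $(\Omega,\xi)$. A fixed guess locates all centroids within distance $1$ with probability at most $K!\,R^{-Kd}$. Fano's inequality thus bounds the success probability by $\rho_f/\rho+o(1)$.

\section{A generic entropy bound}\label{sec:generic}

We first turn the problem into one about probability measures on a fixed torus. For a candidate $\theta$, let $x=(c_1,\dots,c_K,c'_1,\dots,c'_K)$. Entry $j$ of the sketch sees the phases
\[
\varphi_j:=(\omega_j^\top x_i+\xi_j)_{i\le2K}\in\bb T^{2K}.
\]
Let $\mu_\theta$ be their law for fixed $\theta$, and let $\widehat\nu_\theta:=\frac1m\sum_j\delta_{\varphi_j}$. We write points of $\bb T^{2K}$ as $\varphi=(t,\psi)$, and put
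\[
Y:=\frac1{\sqrt K}\sum_kf(t_k),\qquad V:=\frac1{\sqrt K}\sum_ae^{\im\psi_a}.
\]
The function $Y_N$ is defined like $Y$, from $f_N$. Let $e_1,\dots,e_K,e'_1,\dots,e'_K$ be the standard basis of $\bb Q^{2K}$, and $T:=\mathrm{span}(e_1,\dots,e_K)$. Subspaces are always rational, and we identify atom $a$ with $e'_a$. For $u\in\bb Z^{2K}$, set $\chi_u:=e^{\im u\cdot\varphi}$ and $u\cdot x:=\sum_iu_ix_i$. Call $u$ \emph{balanced} if $\sum_iu_i=0$. Then
\begin{equation}\label{eq:fourier}
\E_{\mu_\theta}\chi_u=\mathbf 1\{u\text{ balanced}\}\,e^{-\|u\cdot x\|^2/2}.
\end{equation}

\begin{definition}[Limit]
Put all problems on one probability space, and fix an outcome. A \emph{limit} is a subsequence with a choice of candidates, possibly depending on the outcome, along which $\widehat\nu_\theta$ converges weakly to some $\nu$ and each $\|u\cdot x\|$ converges in $[0,\infty]$.
\end{definition}

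By compactness, a limit can be extracted from any sequence of candidates. By~\eqref{eq:fourier}, $\mu_\theta$ then converges to some $\mu$. The coefficients $\kappa(u):=\E_\mu\chi_u$ are nonnegative. They are positive exactly on the integer points of a subspace $L$, spanned by the balanced $u$ for which $u\cdot x$ stays bounded. Assumption~\ref{as}(c) gives $L\cap T=\{0\}$. The \emph{rank}, \emph{error} and \emph{cost} of the limit are
\[
r:=\dim\frac{\bb Q^{2K}}{L+T}=K-\dim L,\qquad
\err:=\frac1K\sum_k(1-\kappa_k),\qquad J:=\E_\nu|Y-V|^2,
\]
where $\kappa_k:=\max_a\kappa(e'_a-e_k)$. Thus $\kappa_k>0$ if some atom stays at bounded distance from $c_k$, and $\kappa_k=1$ if this distance tends to zero.

We identify a subspace $S$ with the $\sigma$-field generated by the $\chi_u$, $u\in S\cap\bb Z^{2K}$. If $S\supset L$, then
\begin{equation}\label{eq:cond}
\E_\mu[\chi_u\mid S]=\chi_u\,\mathbf 1\{u\in S\},
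\end{equation}
because $\kappa(u-w)=0$ for $u\notin S$ and $w\in S$. Hence integer vectors that are linearly independent modulo $S$ have independent uniform characters under $\mu$, given $S$. In particular, $t$ is uniform and independent of $L$.

Let $D_S$ be the Kullback--Leibler divergence of $\nu$ from $\mu$, both restricted to $S$. The Donsker--Varadhan formula states that $D_S$ is the least constant such that
\begin{equation}\label{eq:dv}
\E_\nu g\le D_S+\log\E_\mu e^g
\end{equation}
for all bounded real $S$-measurable $g$, or equivalently all continuous ones. If $0\le g\le M$, Pinsker's inequality gives $|\E_\nu g-\E_\mu g|\le M\sqrt{D_S}$.

The next result says that each free direction of a candidate buys at most $\gamma:=\rho/K$ nats of atypical behavior. Sorting candidates by rank is familiar from the analysis of random linear codes~\cite{LFPNG}.

\begin{proposition}[Entropy bound]\label{prop:budget}
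Every subsequence of problems has a further subsequence on which, almost surely, every limit satisfies
\begin{align}
&D_S\le\gamma\dim\big(S/(L+T)\big)&&\text{for all subspaces }S\supset L+T,\label{eq:budget}\\
&\frac1m\sum_j\big|\sqrt{Km}\,z_j-g(\varphi_j)\big|^2\to\E_\nu|Y-g|^2&&\text{for all continuous }g:\bb T^{2K}\to\bb C.\label{eq:cost}
\end{align}
\end{proposition}

\begin{proof}
Pass to a subsequence on which $m$ is strictly increasing. Events of probability $e^{-cm}$ then occur finitely often. Since $d/m\to0$, eventually $\|\Omega\|_{\rm op}\le3\sqrt m$.

Fix a subspace $L$ with a basis, a subspace $S\supset L+T$ with $s:=\dim(S/(L+T))$, a real trigonometric polynomial $g$ with frequencies in $S$, and $\Delta,\eta>0$. Consider the candidates with $\|w\cdot x\|\le\Delta$ for each basis vector $w$ of $L$. The variables $g(\varphi_j)$ depend on such a candidate only through these at most $K$ vectors of norm at most $\Delta$, and through $s$ other vectors of norm $O(R)$. In these parameters, the candidates have a deterministic $\eta$-net of size
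\[
\exp\big(sd\log R+O(d)\big)=\exp\big(m(s\gamma+o(1))\big).
\]
At a net point, Markov's inequality bounds by $e^{-m(s\gamma+\eta)}$ the probability that
\[
\E_{\widehat\nu_\theta}g>\log\E_{\mu_\theta}e^g+s\gamma+\eta .
\]
So, eventually, this happens at no net point. Both sides are Lipschitz in the parameters, with a constant that depends only on $g$ and the bases; for the left side, use $\|\Omega\|_{\rm op}\le3\sqrt m$. Intersect these almost sure events over all $L$ and $S$, all rational $\Delta,\eta$, and all $g$ with rational coefficients. Every limit then satisfies $\E_\nu g\le\log\E_\mu e^g+s\gamma$ for a dense set of continuous $S$-measurable $g$. This is~\eqref{eq:budget}.

Next, $\E|f(\omega^\top y+\xi)-f(\omega^\top c+\xi)|^2=2\sum_n|F_n|^2(1-e^{-n^2\|y-c\|^2/2})$ is bounded and vanishes as $y-c\to0$. Assumption~\ref{as}(b) thus gives $\frac1m\sum_j|\sqrt{Km}z_j-Y(\varphi_j)|^2\to0$ in mean, hence almost surely on a subsequence. Each phase is uniform, so Hoeffding's inequality gives $\limsup\frac1m\sum_j|Y-Y_N|^2(\varphi_j)\le K\|f-f_N\|_2^2$ almost surely. Finally $Y_N$ is continuous, and $\|Y-Y_N\|_{L^2(\nu)}=\|f-f_N\|_2$ because $\nu=\mu$ on $L+T$ by~\eqref{eq:budget}. Letting $N\to\infty$ proves~\eqref{eq:cost}.
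\end{proof}

From now on, all limits satisfy \eqref{eq:budget} and \eqref{eq:cost}. In particular $\nu\ll\mu$, the two laws agree on $L+T$, and $K\cl C(\theta;z)^2\to J$. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

It suffices to prove our claims for limits. Indeed, a failure whose probability does not vanish occurs infinitely often with positive probability along a subsequence, and we may extract a limit from the offending candidates. The candidate $\theta^\circ$ has limiting cost $\sigma^2$, so
\begin{equation}\label{eq:opt}
\text{every limit of minimizers of \eqref{eq:acl} has }J\le\sigma^2 .
\end{equation}

\section{Proving recovery below capacity}\label{sec:recovery}

\subsection{Sums of characters are conditionally Gaussian}

Let $(u_i)_{i\in\cl I}$ be a finite family in a rational vector space, and $H$ a subspace. A \emph{word} is a multiset of indices, and its sum is the sum of the corresponding vectors modulo $H$. A \emph{relation} is a nonempty word with sum zero. It is \emph{minimal} if it contains no other relation. A word is \emph{free} if it contains no relation.

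The following lemma removes almost all short relations at a small cost in dimension. It is a deterministic relative of the pinning lemmas of~\cite{Mon,CEGHR}, and it bounds the number of relations through \emph{every} index.

\begin{lemma}[Pinning]\label{lem:pin}
For each $\delta>0$ there are constants $B_1,B_2,\dots$ with the following property. For every finite family $(u_i)_{i\in\cl I}$, there is a subspace $H$ with $\dim H\le\delta|\cl I|$ such that, for all $j$, each index belongs to at most $B_j$ minimal relations of length at most $j$.
\end{lemma}

\begin{proof}
Set $A_0=1$ and $C_0=0$, and define recursively
\[
B_j:=\sum_{i<j}A_i,\qquad C_j:=B_j(1+C_{j-1}),\qquad M_j:=\lceil2^jC_j/\delta\rceil,\qquad A_j:=jM_jA_{j-1}.
\]
A vector modulo $H$ is \emph{$j$-popular} if it is the common sum of $M_j$ free words of length $j$ with disjoint supports. Such a vector is nonzero. Call $H$ \emph{$j$-tame} if no vector is $i$-popular for any $i<j$.

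If $H$ is $j$-tame and $i<j$, each vector is the sum of at most $A_i$ free words of length $i$. Indeed, a maximal disjoint family of these words covers fewer than $iM_i$ indices. Every such word contains one of these indices; remove it and use induction. A minimal relation becomes free when one element is removed. Hence, if $H$ is $j$-tame, each index belongs to at most $B_j$ minimal relations of length at most $j$.

Start from $H=\{0\}$. While some vector is popular, take the least $j$ for which a $j$-popular vector exists and add that vector to $H$. Call this a \emph{$j$-step}; it is taken at a $j$-tame stage. The process stops, and its last stage is $j$-tame for all $j$. It remains to count the steps.

Let $\cl W_j$ be the set of words of length at most $j$ that are minimal relations at some $j$-tame stage. We claim that $|\cl W_j|\le C_j|\cl I|$. At most $B_j|\cl I|$ of them are minimal at the last stage. For any other word $w$, let $s$ be the last $j$-tame stage at which it is minimal, and $s'$ the next $j$-tame stage. At stage $s'$, the word $w$ contains a shorter minimal relation $w'\in\cl W_{j-1}$, which was not a relation at stage $s$. So $s'$ is the first $j$-tame stage at which $w'$ is a relation, and $w'$ determines $s$. At stage $s$, at most $B_j$ minimal relations of length at most $j$ contain $w'$. Therefore $|\cl W_j|\le B_j|\cl I|+B_j|\cl W_{j-1}|$, which proves the claim.

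A $j$-step turns $M_j$ disjoint free words into relations. At the next $j$-tame stage, they contain $M_j$ distinct members of $\cl W_j$, none of which was a relation before the step. Different $j$-steps therefore give different members. There are at most $C_j|\cl I|/M_j\le2^{-j}\delta|\cl I|$ such steps, and we sum over $j$.
\end{proof}

We now apply the dependency-graph bound for cumulants~\cite{Jan}. The symbol $o_K(1)$ denotes a quantity that vanishes as $K\to\infty$, uniformly over all limits.

\begin{lemma}[Conditional central limit theorem]\label{lem:clt}
Fix $\delta,b>0$. For any family of at most $bK$ vectors $u_i\in\bb Z^{2K}$, there is a subspace $H\supset L$ with $\dim(H/L)\le\delta K$ and the following property. Let $Z=K^{-1/2}\sum_ib_i\chi_{u_i}$ take values in $\bb R^4$, with $b_i\in\bb C^4$ and $\|b_i\|\le b$. Under $\mu$, the law of $Z$ given $H$ is almost surely within $d_{\rm BL}$-distance $o_K(1)$ of the Gaussian law with the same mean and covariance. The bound depends only on $K,\delta,b$.
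\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pin} in $\bb Q^{2K}/L$, with $\delta/b$. Fix $j\ge2$, and join two indices if they share a minimal relation of length at most $j$. This graph has degree at most $jB_j$. Suppose that the indices of a $j$-tuple split into two groups with no edge between them. Every relation is a union of minimal ones, so a subword has sum zero exactly when its parts in both groups do. By~\eqref{eq:cond}, the conditional moments factorize over the groups, and the joint conditional cumulant vanishes.

There are $O(K)$ other $j$-tuples, and each has a bounded cumulant. The conditional cumulants of $Z$ of order $j$ are thus $O(K^{1-j/2})$, uniformly. The covariance is bounded and all higher cumulants vanish as $K\to\infty$. If the conclusion failed along a sequence, we could center the variables, extract convergent covariances, and contradict the method of moments.
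\end{proof}

\subsection{A lower bound on the cost of every candidate}

\begin{proposition}[Global bound]\label{prop:global}
Let $\sigma,\epsilon>0$ and $c_\sigma:=\frac1{16}\log(1+8/\sigma^2)$. For $K\ge K_0(f,\rho,\epsilon)$, every limit satisfies
\[
J\ \ge\ e^{-\rho r/K}\,J_*-\epsilon,\qquad\text{where }J_*:=\max\big\{\sigma^2+r/K,\ \sigma^2e^{c_\sigma\err}\big\}.
\]
\end{proposition}

\begin{proof}
The proof only uses \eqref{eq:fourier}, \eqref{eq:cond} and \eqref{eq:budget}, which do not involve $f$. Since $\|Y-Y_N\|_\nu=\|f-f_N\|_2$ and the bound is continuous in $\sigma$, we may assume that $f=f_N$. Put $\lambda:=e^{\rho r/K}/J_*$. It is bounded away from zero and satisfies $\lambda\sigma^2\le e^\rho$. Put $M_0:=1+\rho+\log(1+8/\sigma^2)$. We will choose a level $M$ large, then $\delta$ small, then $K$ large. We identify $\bb C$ with $\bb R^2$.

\emph{Step 1: decomposition.} Apply Lemma~\ref{lem:clt} to the vectors $\pm e'_a$ and $ne_k$, $0<|n|\le N$, to obtain $H$. Let $G$ be the set of $k$ such that $e_k\notin H+\bb Qe_l$ for all $l\ne k$. Modulo $H$, the $e_k$ span a space of dimension at least $K-\delta K$. Those outside $G$ are zero or share their line with another one, so this dimension is at most $|G|+(K-|G|)/2$. Hence $|G|\ge(1-2\delta)K$.

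Write $V=V_1+V_2$, where $V_2$ collects the atoms lying in $H+T$. The other atoms span $\bb Q^{2K}/(H+T)$, so $V_2$ has at most $K-r+\delta K$ atoms. Define
\[
X:=\frac1{\sqrt K}\sum_{k\in G}e^{\im t_k}-V_2,\qquad
W:=\frac1{\sqrt K}\sum_{k\in G}\big(f(t_k)-e^{\im t_k}\big),\qquad y:=X+W .
\]
Then $y$ is $(H+T)$-measurable, and
\begin{equation}\label{eq:drop}
\sqrt J\ge\|y-V_1\|_\nu-\sqrt{2\delta v}.
\end{equation}
By~\eqref{eq:cond}, $\E_\mu[V_1\mid H+T]=0$. So, under $\mu$ and given $H$, the pair $(y,V_1)$ is within $o_K(1)$ of a pair of \emph{independent} Gaussian vectors, the second of which is centered.

\emph{Step 2: change of measure.} Let
\[
A:=\big(\Id+2\lambda\E_\mu[V_1V_1^\top\mid H]\big)^{-1},\qquad
h:=-\tfrac12\log\det A+\lambda y^\top Ay,\qquad h_M:=\min(h,M).
\]
Note that $0\prec A\preceq\Id$ and $h\ge0$. For the Gaussian pair, integrating out the second vector turns $e^{-\lambda|y-V_1|^2}$ into $e^{-h}$. The functions $h_M$ and $e^{h_M-\lambda|y-V_1|^2}$ are bounded and Lipschitz in $(y,V_1)$, uniformly in $A$. Therefore $\E_\mu e^{h_M-\lambda|y-V_1|^2}\le1+o_K(1)$. Apply~\eqref{eq:dv} on $\bb Q^{2K}$, and then Pinsker's inequality on $H+T$, where $D_{H+T}\le\rho\delta$. This gives
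\begin{equation}\label{eq:step2}
\lambda\|y-V_1\|_\nu^2\ge\E_\mu h_M-\rho r/K-M\sqrt{\rho\delta}-o_K(1).
\end{equation}

\emph{Step 3: the dither removes the cross terms.} Given $H$, the phases $t_k$, $k\in G$, are uniform and pairwise independent. So $\E_\mu[WW^\top\mid H]$ is a constant matrix, with trace $\sigma_G^2:=\sigma^2|G|/K$. Put
\[
\Gamma:=\E_\mu[XX^\top\mid H],\qquad Q:=\E_\mu[h\mid H],\qquad
\bar Q:=-\tfrac12\log\det A+\lambda\tr\big(A(\Gamma+\tfrac12\sigma_G^2\Id)\big),
\]
and $\eta:=\min(1,M_0/\bar Q)$. Adding the same angle to all $2K$ phases preserves $\mu$, since $L$ is balanced. By~\eqref{eq:cond}, this shift commutes with conditioning on $H$. It rotates $X$ and $V_1$ by that angle, hence conjugates $A$ and $\Gamma$ by the rotation, and it leaves $\bar Q$ and $\eta$ unchanged.

Average over the angle. The matrix $A$ averages to $\frac12(\tr A)\Id$. The term $W^\top AX$ averages to zero, because $AX$ is a pure first harmonic of the angle and $W$ has no first harmonic. Thus
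\[
\E_\mu[\eta Q]=\E_\mu[\eta\bar Q]=\E_\mu\min(\bar Q,M_0).
\]
From $y^\top Ay\le2X^\top AX+2|W|^2$, we also get $\eta Q\le2M_0+2e^\rho$. When $y$ is Gaussian, $h$ is a nonnegative constant plus a sum of squared Gaussian variables, so its conditional second moment is at most $3Q^2$. Since $h_M\ge\eta h-(\eta h)^2/(4M)$, Lemma~\ref{lem:clt} yields
\begin{equation}\label{eq:step3}
\E_\mu h_M\ge\E_\mu\min(\bar Q,M_0)-3(M_0+e^\rho)^2/M-o_K(1).
\end{equation}

\emph{Step 4: counting atoms.} Any $2\times2$ matrix $B$ with positive eigenvalues has $\tr B\ge2+\log\det B$. Hence
\begin{equation}\label{eq:logdet}
\bar Q\ge1+\log\lambda+\tfrac12\log\det(\sigma_G^2\Id+2\Gamma).
\end{equation}
We bound $\Gamma$ in two ways. First, an atom of $V_2$ is congruent to $\pm e_k$ modulo $H$ for at most one $k\in G$. So at least $r-3\delta K$ indices $k\in G$ have no such atom. For each of them, $e^{\im t_k}$ is conditionally orthogonal to its conjugate, and to the other terms of $X$ and their conjugates. It follows that $2\Gamma\succeq(r/K-3\delta)\Id$.

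Second, for $k\in G$, let $n_k$ count the atoms with $e'_a-e_k\in H$, and let $g_k$ be the sum of $\chi_{e'_a-e_k}$ over these atoms. By~\eqref{eq:cond},
\[
\tr\Gamma\ge Z:=\frac1K\sum_{k\in G:\,n_k\le1}|1-g_k|^2\in[0,4].
\]
A term with $n_k=0$ equals $1$, and a term with $n_k=1$ has mean at least $1-\kappa_k$. Since $\sum_kn_k\le K$, the indices with $n_k\ge2$ outnumber those with $n_k=0$ by at most $2\delta K$. Adding the indices outside $G$, we obtain $\err\le2\E_\mu Z+4\delta$. By concavity on $[0,4]$,
\[
\tfrac12\log\det(\sigma_G^2\Id+2\Gamma)\ge\log\sigma_G^2+\tfrac12\log(1+2Z/\sigma^2)\ge\log\sigma_G^2+2c_\sigma Z .
\]
Inserted in~\eqref{eq:logdet}, the two estimates give lower bounds on $\bar Q$ that never exceed $M_0$. Therefore
\[
\E_\mu\min(\bar Q,M_0)\ge1+\log(\lambda J_*)-O(\delta)=1+\rho r/K-O(\delta),
\]
with a constant that depends only on $\sigma$. By \eqref{eq:step2} and \eqref{eq:step3},
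\[
\lambda\|y-V_1\|_\nu^2\ge1-O(1/M)-O(\delta)-M\sqrt{\rho\delta}-o_K(1).
\]
With~\eqref{eq:drop} and the announced order of choices, this proves the proposition.
\end{proof}

\subsection{From almost all centroids to all of them}

Prop.~\ref{prop:global} will show that minimizers have a small error. This is not enough, since a single missed centroid makes the risk diverge. We need a bound that is accurate at the scale $1/K$.

\begin{lemma}\label{lem:transport}
Let $H\supset L$, $S\supset H+T$ and $w>0$. Let $Z$ be bounded and $S$-measurable, with $\E_\mu[e^{2\Re(\bar\zeta Z)}\mid H]\le e^{w|\zeta|^2}$ for all $\zeta\in\bb C$. Then $\|\E_\nu[Z\mid H]\|_\nu^2\le wD_S$. In particular, if $e'_a\notin L+T$ and $Y_0$ is $(L+T)$-measurable, then
\begin{equation}\label{eq:single}
|\E_\nu[\bar Y_0e^{\im\psi_a}]|\le\|Y_0\|_\nu\sqrt{\rho/K}.
\end{equation}
\end{lemma}

\begin{proof}
Use~\eqref{eq:dv} with $g=2\Re(\bar\zeta Z)-w|\zeta|^2$ and $\zeta=\E_\nu[Z\mid H]/w$. A uniform phase $\psi$ satisfies $\E e^{2\Re(\bar\zeta e^{\im\psi})}=\sum_j|\zeta|^{2j}/(j!)^2\le e^{|\zeta|^2}$. So \eqref{eq:single} follows from the Cauchy--Schwarz inequality, with $H=L+T$, $S=H+\bb Qe'_a$ and $w=1$.
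\end{proof}

We also use the Rado--Horn theorem~\cite{Horn,Rado}: a finite family of vectors splits into $N$ linearly independent subfamilies if the size of every subfamily is at most $N$ times its rank.

\begin{proposition}[Local bound]\label{prop:local}
If $\sigma^2\rho<1$, there is $\epsilon_0=\epsilon_0(f,\rho)>0$ such that, for every $K$, every limit with $0<\err\le\epsilon_0$ has $J>\sigma^2$.
\end{proposition}

\begin{proof}
Fix $b\in[\frac12,1)$ with $b^2>\sigma^2\rho$. We will choose an integer $N$ large and then $\epsilon_0$ small, with $(\sigma^2+2\epsilon_0)\rho\le b^2$.

For each $k$ with $\kappa_k>0$, pick an atom $a(k)$ attaining $\kappa_k$. These atoms are distinct, since $L\cap T=\{0\}$. Let $\ell\le\epsilon_0K$ be the number of $k$ with $\kappa_k=0$. Exactly $\ell$ atoms are left unmatched, and $r\le\ell$. Subtracting the matched atoms from $Y$ leaves $Y_0=K^{-1/2}\sum_ky_k$, where $y_k=f(t_k)$ if $\kappa_k=0$, and otherwise
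\[
y_k=f(t_k)-e^{\im t_k}\chi_{e'_{a(k)}-e_k}.
\]
The $y_k$ are $(L+T)$-measurable and bounded by $B:=\|f\|_\infty+1$. Given $L$, they are independent and centered. Their second moments are $\sigma^2+1$ and $\sigma^2+2(1-\kappa_k)$ in the two cases. Thus
\[
\sigma^2+\ell/K\le\sigma^2+\err\le\|Y_0\|_\nu^2\le\sigma^2+2\epsilon_0 .
\]
If $\ell=0$, then $J=\|Y_0\|_\nu^2>\sigma^2$. Assume now that $\ell\ge1$.

Every unmatched atom satisfies
\begin{equation}\label{eq:corr}
\Re\,\E_\nu[\bar Y_0e^{\im\psi_a}]\le b/\sqrt K .
\end{equation}
If $e'_a\notin L+T$, this is~\eqref{eq:single}. Otherwise we may compute under $\mu$. As $e'_a-ne_k$ is balanced only for $n=1$, the correlation vanishes unless $p:=\kappa(e'_a-e_k)>0$ for some $k$, which is then unique and matched. In that case it equals $(p-\kappa(e'_a-e'_{a(k)}))/\sqrt K$. In the limit, atom $a(k)$ is at least as close to $c_k$ as atom $a$. The triangle inequality and~\eqref{eq:fourier} give $\kappa(e'_a-e'_{a(k)})\ge p^4$, and $p-p^4\le\frac12$. This proves~\eqref{eq:corr}.

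Choose $H\supset L$ to maximize the number of unmatched atoms in $H$, minus $N\dim(H/L)$. Comparing with $L$ shows that $s:=\dim(H/L)\le\ell/N$. Comparing with larger subspaces shows that the $\ell'\le\ell$ unmatched atoms outside $H$ satisfy the Rado--Horn condition modulo $H$. They thus split into $N$ families, each independent modulo $H$. Let $V'$ be their contribution to $V$. The contribution of the other unmatched atoms is $H$-measurable, so
\begin{equation}\label{eq:proj}
J\ge\|Y_0-V'\|_\nu^2-\|\E_\nu[Y_0-V'\mid H]\|_\nu^2 .
\end{equation}
We need three estimates.

(1) By H\"older's inequality over the $N$ families, $V'$ meets the hypothesis of Lemma~\ref{lem:transport} with $w=N\ell/K$. The total divergence is at most $\gamma r\le\rho\epsilon_0$. Hence $\|\E_\nu[V'\mid H]\|_\nu^2\le N\rho\epsilon_0\,\ell/K$.

(2) Some $K-s$ of the $e_k$ are independent modulo $H$. By Hoeffding's lemma, their part of $Y_0$ meets the same hypothesis with $w=2B^2$, and $D_{H+T}\le\gamma s$. The rest of $Y_0$ has squared norm at most $B^2s/K$. Hence $\|\E_\nu[Y_0\mid H]\|_\nu^2\le(4\rho+2)B^2\ell/(NK)$.

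(3) Since $\kappa\ge0$, we have $\E_\mu|V'|^2\ge\ell'/K$. Minkowski's inequality over the $N$ families gives $\E_\mu|V'|^4\le2N^2(\ell'/K)^2$. Truncating $|V'|^2$ at $N^3\ell'/K$ therefore lowers its mean by at most $\ell'/(NK)$. Pinsker's inequality then gives $\|V'\|_\nu^2\ge(1-N^{-1}-N^3\sqrt{\rho\epsilon_0})\,\ell'/K$.

Choose $N$ and $\epsilon_0$ so that these error terms contribute at most $(1-b)\ell/K$ to~\eqref{eq:proj}. By~\eqref{eq:corr},
\[
J\ge\sigma^2+\frac{\ell-2b\ell'+\ell'-(1-b)\ell}{K}\ge\sigma^2+(1-b)\frac\ell K>\sigma^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By concavity of the logarithm,
\begin{equation}\label{eq:concave}
\sigma^2+r/K\ge\sigma^2e^{\rho_fr/K}.
\end{equation}
Take a limit of minimizers. For any $\epsilon'>0$ and $K$ large, \eqref{eq:opt} and Prop.~\ref{prop:global} give
\[
e^{(\rho_f-\rho)r/K}\le1+\epsilon',\qquad e^{c_\sigma\err-\rho r/K}\le1+\epsilon'.
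\]
Since $\rho<\rho_f$, a small enough $\epsilon'$ forces $\err\le\epsilon_0$. Since $\sigma^2\rho<\sigma^2\rho_f<1$, Prop.~\ref{prop:local} and~\eqref{eq:opt} then give $\err=0$. So the centroids are recovered.

The distance to a set is $1$-Lipschitz, so $\cl R(\theta;\cl P_0)^{1/2}$ and $\cl R(\theta;\cl P_{\theta^\circ})^{1/2}$ differ by at most $W_2(\cl P_0,\cl P_{\theta^\circ})\to0$. Hence both the optimal risk and the risk of $\widehat\theta$ tend to zero.
\end{proof}

\section{Proving failure above capacity}\label{sec:failure}

\subsection{Which phase distributions can be realized}

We now prove a converse to Prop.~\ref{prop:budget}. Let $p$ be a positive continuous function on $\bb T^{2K}$ with $\int p(t,\psi)\,\mathrm d\psi=1$ for all $t$, and let $\nu_p$ be the law with density $p$. For a subspace $S\subset\bb Q^K$, let $p_S$ be the average of $p$ over the translations of $\psi$ that fix all characters $e^{\im u\cdot\psi}$, $u\in S\cap\bb Z^K$. Thus $p_S$ keeps the $\psi$-frequencies of $p$ that lie in $S$, and it is positive and continuous. Put
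\[
I(S):=\int p\log p_S=\int p_S\log p_S,\qquad I:=I(\bb Q^K).
\]
By Jensen's inequality, $0=I(\{0\})\le I(S)\le I$. We call $p$ \emph{admissible} if $I(S)\le\gamma\dim S$ for all $S$.

\begin{proposition}[Covering]\label{prop:cover}
If $p$ is admissible, then $\min_{\theta\in\Theta}d_{\rm BL}(\widehat\nu_\theta,\nu_p)\to0$ in probability.
\end{proposition}

\begin{proof}
We combine a second moment bound with concentration, as in~\cite{Fri}. Put $\Delta:=\log R$. Fix a tuple $x$ of at most $2K$ points, and draw $\theta'$ uniformly in $\Theta$. Consider the balanced integer vectors $u$ with $\|u\|_\infty\le\Delta$ and $\|u\cdot(x,\theta')\|\le\Delta$. The \emph{defect} of $\theta'$ relative to $x$ is the rank of their projections on the coordinates of $\theta'$.

Any $s$ vectors with independent projections have an $s\times s$ minor that is a nonzero integer. By a change of variables, their $s$ constraints hold with probability at most $(\Delta/R)^{sd}$. So defect $s$ has probability at most
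\begin{equation}\label{eq:volume}
(2\Delta+1)^{3Ks}(\Delta/R)^{sd}=e^{-m(s\gamma+o(1))}.
\end{equation}
In particular, the set $\Theta_0$ of candidates with defect zero relative to $\theta^\circ$ has measure tending to one. By~\eqref{eq:fourier} and Assumption~\ref{as}(c), $\mu_\theta$ tends to the uniform law, uniformly on $\Theta_0$.

Call $\theta$ \emph{typical} if $d_{\rm BL}(\widehat\nu_\theta,\nu_p)\le\eta$. For $\theta\in\Theta_0$, tilt the law of each $(\omega_j,\xi_j)$ by $p(\varphi_j)/\E_{\mu_\theta}p$. The tilted phase law tends to $\nu_p$. If $\eta\to0$ slowly enough, $\theta$ is typical with tilted probability at least $\frac12$. On that event the likelihood ratio is $e^{m(I+o(1))}$. Hence, uniformly on $\Theta_0$,
\begin{equation}\label{eq:first}
\bb P[\theta\text{ typical}]\ge e^{-m(I+o(1))}.
\end{equation}

Next, let $\theta\in\Theta_0$, and let $\theta'$ have defect $s$ relative to $(\theta^\circ,\theta)$. We claim that, uniformly,
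\begin{equation}\label{eq:second}
\bb P[\theta\text{ and }\theta'\text{ typical}]\le e^{-m(2I-s\gamma+o(1))}.
\end{equation}
By compactness, it suffices to consider a sequence of pairs along which each $\|u\cdot(\theta^\circ,\theta,\theta')\|$ converges in $[0,\infty]$. The law of the phases $(t,\psi,\psi')$ then converges, and the limit has a uniform marginal in $(t,\psi)$. Project its nonzero Fourier frequencies on the last $K$ coordinates. They span a subspace $S$ with $\dim S\le s$, and the limit law is invariant under the translations of $\psi'$ that define $p_S$. So the continuous function
\[
\Lambda:=p(t,\psi)\,p(t,\psi')/p_S(t,\psi')
\]
has limiting mean one. If both candidates are typical, the empirical mean of $\log\Lambda$ is $2I-I(S)+o(1)$. Markov's inequality and $I(S)\le s\gamma$ prove~\eqref{eq:second}.

Let $Z$ be the uniform measure of the set of typical $\theta\in\Theta_0$. By \eqref{eq:volume}--\eqref{eq:second}, $\bb P[Z>0]\ge(\E Z)^2/\E Z^2\ge e^{-o(m)}$. The minimum in the statement is thus at most $\eta$ with probability at least $e^{-o(m)}$. Changing one pair $(\omega_j,\xi_j)$ changes this minimum by at most $2/m$. By McDiarmid's inequality, its mean must tend to zero.
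\end{proof}

\subsection{Spurious minimizers}

\begin{lemma}\label{lem:spurious}
Let $\sigma,\epsilon>0$ and $\rho>\rho_f$. For all large $K$, there is an admissible $p$ with
\[
\E_{\nu_p}|Y-V|^2\le\sigma^2e^{-(1-\beta_f)(\rho-\rho_f)}+\epsilon .
\]
\end{lemma}

\begin{proof}
Since $t$ is uniform under $\nu_p$, we may again assume that $f$ is a trigonometric polynomial. For $\alpha\in(0,1)$ and $\lambda:=\alpha/(1-\alpha)$, take
\[
p:=e^{-\lambda|Y-V|^2}/Z(Y),\qquad Z(y):=\int e^{-\lambda|y-V|^2}\,\mathrm d\psi .
\]

\emph{Step 1: cost and information.} By Jensen's inequality, $0\le-\log Z(y)\le\lambda(|y|^2+1)$. Moreover, $\E_{\nu_p}[|Y-V|^2\mid t]\le|Y|^2+1$, since this mean decreases with $\lambda$. Under the uniform law and as $K\to\infty$, $V$ tends to a standard complex Gaussian variable, while $\E|Y|^2=v$ and $\E|Y|^4$ stays bounded. Tilting the standard complex Gaussian law by $e^{-\lambda|y-\cdot|^2}$ gives it mean $\alpha y$ and variance $1-\alpha$. By uniform integrability,
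\[
\E_{\nu_p}|Y-V|^2\to J_\alpha:=(1-\alpha)^2v+1-\alpha,\qquad
I\to I_\alpha:=\alpha^2v-\alpha-\log(1-\alpha).
\]
At $\alpha=1/v$, we have $J_\alpha=\sigma^2$ and $I_\alpha=\rho_f$. As $\alpha\to1$, $I_\alpha$ increases to infinity. Differentiation gives $\mathrm dI_\alpha=-\lambda\,\mathrm dJ_\alpha$, and
\[
\lambda J_\alpha=\alpha\big(1+v(1-\alpha)\big)\le\frac{(1+v)^2}{4v}=\frac1{1-\beta_f}.
\]
Hence $J_\alpha\le\sigma^2e^{-(1-\beta_f)(I_\alpha-\rho_f)}$ for $\alpha\ge1/v$. Fix $\alpha$ with $I_\alpha$ slightly below $\rho$. It remains to prove admissibility.

\emph{Step 2: reduction to four subspaces.} Averaging $p_S$ over the translations that define $p_{S'}$ gives $p_{S\cap S'}$. So $p_Sp_{S'}/p_{S\cap S'}$ is a probability density, and its $\psi$-frequencies lie in $S+S'$. The divergence of $p_{S+S'}$ from it is nonnegative, which reads
\[
I(S)+I(S')\le I(S+S')+I(S\cap S').
\]
Let $M$ be the supremum of $I(S)-\gamma\dim S$, and let $g(S):=M-I(S)+\gamma\dim S\ge0$. Then $g(S+S')\le g(S)+g(S')$, and $g$ is invariant under permutations of the atoms. The sum $\bar S$ of all permuted copies of $S$ thus has $g(\bar S)\le K!\,g(S)$.

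The only permutation-invariant subspaces are $\{0\}$, $\bb Q\mathbf 1$, $\mathbf 1^\perp$ and $\bb Q^K$, where $\mathbf 1=(1,\dots,1)$. Since $\inf g=0$, one of these four attains $M$, and it suffices to check admissibility on them. The first is trivial. For the last two, $I\le\gamma(K-1)$ when $K$ is large, because $I_\alpha<\rho$.

\emph{Step 3: the line $S=\bb Q\mathbf 1$.} Write $e^{-\lambda|w|^2}=\E_\zeta e^{\im\Re(\bar\zeta w)}$ for a complex Gaussian variable $\zeta$. Let $j_n(\zeta)$ be the Fourier coefficients of the function $\psi\mapsto\exp(-\im\Re(\bar\zeta e^{\im\psi})/\sqrt K)$ on $\bb T$. This function is unimodular, and it is even up to a translation. So $\sum_n|j_n|^2=1$ and $|j_n|=|j_{-n}|$, whence $|j_n|^2\le\frac12$ for $n\ne0$. The coefficient of $p(t,\cdot)$ at $n\mathbf 1$ has modulus at most $\E_\zeta|j_n|^K/Z(Y)$. Therefore
\[
\int p_S\log p_S\,\mathrm d\psi\le\int(p_S-1)^2\,\mathrm d\psi\le2^{1-K}e^{2\lambda(|Y|^2+1)}.
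\]
We use this bound when $|Y|^2\le\sqrt K$. By Hoeffding's inequality, the opposite event has probability $O(e^{-c\sqrt K})$, and there we use $\log p_S\le\lambda(|Y|^2+1)=O(K)$. Thus $I(S)=o(1/K)$, which is below $\gamma$ for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $p$ from Lemma~\ref{lem:spurious} with a small tolerance $\epsilon'$. Pass to a subsequence on which Prop.~\ref{prop:cover} holds almost surely. By~\eqref{eq:cost}, some candidates have limiting cost $\E_{\nu_p}|Y-V|^2$. With Prop.~\ref{prop:global} and~\eqref{eq:concave}, every limit of minimizers therefore satisfies
\[
\sigma^2e^{-(\rho-\rho_f)r/K}-\epsilon'\le J\le\sigma^2e^{-(\rho-\rho_f)(1-\beta_f)}+\epsilon'.
\]
For $\epsilon'$ small, this forces $r\ge(1-\beta_f-\epsilon)K$. Each centroid with $\kappa_k>0$ gives a vector $e'_{a(k)}-e_k\in L$, and these vectors are independent. Their number is thus at most $\dim L=K-r\le(\beta_f+\epsilon)K<K$. In particular, the distance from some centroid to $\widehat\theta$ diverges. The comparison of risks used in part (i) shows that the excess risk diverges too.
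\end{proof}

\subsection{Greedy decoding and Gaussian mixtures}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Take a limit of outputs of~\eqref{eq:greedy}. By~\eqref{eq:cost} and polarization, the correlations in~\eqref{eq:greedy}, multiplied by $\sqrt K$, converge to expectations under $\nu$.

Let $\rho v<1$. Suppose that the first $a-1$ atoms converge to distinct centroids, and let $\cl K$ index the remaining centroids. The residual $Y_0=Y-K^{-1/2}\sum_{k\notin\cl K}e^{\im t_k}$ has $\|Y_0\|_\nu^2\le v$. Its correlation with each centroid of $\cl K$ is $1/\sqrt K$, so atom $a$ does at least as well. By~\eqref{eq:single}, this forces $e'_a\in L+T$. Its correlation is then $K^{-1/2}\sum_{k\in\cl K}\kappa(e'_a-e_k)$, where at most one term is nonzero. That term must equal one, so atom $a$ converges to a new centroid. Induction proves recovery.

Let $\rho v>1$. Choose $N$ such that $v_N:=\|f_N\|_2^2>1/\rho$, and then $s$ such that $sv_N>1$ and $s^2v_N<\rho$. Put $w:=sY_N/\sqrt K$, and let $p(t,\cdot)$ be proportional to $\exp(2\Re(\bar we^{\im\psi_1}))$. Given $t$, the variable $e^{\im\psi_1}$ has mean $w+O(|w|^3)$, and its divergence from the uniform law is $|w|^2+O(|w|^4)$. As $K\to\infty$,
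\[
KI\to s^2v_N<\rho,\qquad\sqrt K\,\E_{\nu_p}[\bar Ye^{\im\psi_1}]\to sv_N>1 .
\]
For large $K$ we have $I\le\gamma$, so $p$ is admissible. By Prop.~\ref{prop:cover}, the first greedy atom has a limiting correlation larger than $1/\sqrt K$. An atom at bounded distance from $c_k$ only has correlation $\kappa(e'_1-e_k)/\sqrt K\le1/\sqrt K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gmm}]
Let $f^\tau$ be the bounded function with coefficients $F_ne^{-(n^2-1)\tau^2/2}$, and define $Y$ from $f^\tau$. Given $(\omega_j,\xi_j)$, the mean of $\sqrt{Km}\,z_j$ is
\[
\frac1{\sqrt K}\sum_k\sum_nF_n\,e^{-n^2\tau^2\|\omega_j\|^2/(2d)}e^{\im n(\omega_j^\top c_k+\xi_j)} .
\]
Since $\|\omega_j\|^2/d\to1$ in probability and $|\cl X|\to\infty$, the difference $\sqrt{Km}\,z_j-e^{-\tau^2/2}Y(\varphi_j)$ vanishes in mean square. The rescaled model sketch has entries $e^{-\tau^2\|\omega_j\|^2/(2d)}V(\varphi_j)$, and $|V|\le\sqrt K$ for all candidates. Along a subsequence, almost surely, every limit therefore has $K\cl C(\theta;z)^2\to e^{-\tau^2}J$. The proof of Theorem~\ref{thm:main} uses the data and the cost only through this convergence, so it applies to $f^\tau$.
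\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the high-resolution regime, the sketch size required by ACL depends on the periodic map only through its harmonic distortion. Each entry conveys $\log(1+\sigma^{-2})$ nats to the sketch matching decoder, and $1/(1+\sigma^2)$ nats to the greedy one. Smoothness of the map plays no role. This gives an exact criterion for comparing sensors.

These results have limitations. They are asymptotic, with $R\to\infty$ after $K$ is fixed, and we give no explicit value of $K_0$ or of the radius needed. The clusters have equal weights and generic centroids. The fraction $\beta_f$ in Theorem~\ref{thm:main}(ii) is only an upper bound. A decoder that uses the exact shape of $f$ is not subject to our converse. Finally, both decoders solve nonconvex problems exactly, and we do not claim that either threshold can be reached in polynomial time.

\appendices
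\section{Distortion of the quantized and modulo maps}

Before rescaling, $v=\|f\|_2^2/|F_1|^2$. Moreover, $\rho_f=\log\frac v{v-1}$ and $\beta_f=(\frac{v-1}{v+1})^2$.

The one-bit map is $q(t)=\mathrm{sign}(\cos t)+\im\,\mathrm{sign}(\sin t)$. It has $\|q\|_2^2=2$ and $F_1=4/\pi$, so $v=\pi^2/8$ and $\rho_f\approx1.664$.

The modulo map is $s(t)+\im\,s(t-\frac\pi2)$, where $s$ is the periodic extension of $t/\pi-1$ on $[0,2\pi)$. The sawtooth $s$ has mean square $\frac13$ and first coefficient $\im/\pi$. The map thus has squared norm $\frac23$ and $F_1=2\im/\pi$, so $v=\pi^2/6$ and $\rho_f\approx0.936$.

\end{document}
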